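# An Interface Barrier to Sampling Allocation in Single-Kernel Inhomogeneous Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhomogeneous Bayesian optimization, introduced by Dondjio and Karvonen, equips a Gaussian process with a separate scale estimate on each subdomain. Their allocation theory brings the expected improvement below a common level using polynomially fewer evaluations in a smooth subdomain than in a rough one. That theory fits each subdomain separately, whereas their single-kernel model has one posterior mean for the whole domain. We determine how much of the allocation survives in the single-kernel model. We treat two adjacent cubes in dimension $d\ge2$, Matérn kernels of smoothness $\nu>2$, and designs fixed in advance. We take the worst case over objectives of Sobolev order $\nu_1+d/2$ overall and $\nu_2+d/2$ on the second cube, where $0<\nu_1<\min(2,\nu-1/2)$, $\nu_1<\nu_2\le\nu$ and $\nu_2\ne2$.

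If the design is quasi-uniform in each cube and the sample size $N_1$ is polynomially larger than $N_2$, the maximal expected improvement is at least of order $N_1^{-\nu_1/d}(N_1/N_2)^{(\nu-1/2)/d}$. Uniform grids attain this order. For $\nu=\nu_2=5/2$ and $\nu_1=1/2$, grids allocated to reach a level $\delta$ produce a level of order $\delta^{-2}$. Over arbitrary designs, the smallest sample sizes that reach level $\delta$ satisfy $N_1\asymp\delta^{-d/\nu_1}\asymp N_2^{r_*}$, where
$$r_*=\min\Big\{\frac{\min(\nu_2,2)}{\nu_1},\ \frac{d}{d-1},\ \frac{\nu+d/2}{\nu-\nu_2+\nu_1}\Big\}.$$
A graded design attains both sample sizes.

## 1. Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) to the available evaluations and ranking new inputs by an acquisition function, most often the Expected Improvement (EI) [12]. When the objective is rough in one part of its domain and smooth in another, it is natural to sample the rough part more densely.

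Dondjio and Karvonen [5] quantify this idea in their Inhomogeneous Bayesian Optimization (IBO) framework. Suppose that the objective has Sobolev order $\nu_i+d/2$ on a subdomain $\mathcal X_i$ containing $N_i$ quasi-uniform points. For interior maximizers and $\nu_i\notin\{1,2\}$, they bound the regional EI by a multiple of $N_i^{-\rho_i}$, where $\rho_i=\min(\nu_i,2)/d$. A common level $\delta$ is therefore reached with
$$N_1\asymp\delta^{-1/\rho_1},\qquad N_1\asymp N_2^{\rho_2/\rho_1}.\tag{1.1}$$
The exponent $\rho_2/\rho_1$ can be arbitrarily large.

Their theory assumes that each subdomain has its own posterior, built from its own data. Their single-kernel model [5, Section 3.1] localizes only the scale parameter and conditions on all the data, which keeps the posterior mean continuous. This article determines how far (1.1) extends to that model. The obstacle is that the common mean extrapolates fine oscillations from the densely sampled side of an interface into the gaps on the other side.

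### 1.1 Related Work

Convergence rates for EI with a fixed prior were obtained by Bull [3] and sharpened by Vazquez and Petit [24]. Both concern objectives in the reproducing kernel Hilbert space (RKHS) of the kernel.

For rougher functions, the basic estimate is that of Narcowich, Ward and Wendland [17]. It underlies the scale asymptotics of Karvonen et al. [13] and, through them, the allocation (1.1). See Wenzel [26] and Ehring et al. [7] for recent work outside the RKHS. For a Matérn kernel of smoothness $\nu$, separation $h$ and fill distance $H$, the estimate bounds the uniform error by a multiple of $h^{\nu_1}(H/h)^{\nu}$. As an upper bound, it does not tell us whether a change of density does any harm. We show that for two adjacent grids, with $\nu>1$ and $\nu_1<\min(2,\nu-1/2)$, the exact power of $H/h$ is $\nu-1/2$.

In one dimension, the sensitivity of spline interpolation to abrupt changes of mesh size is classical [14]. In several dimensions, DeVore and Ron [4] obtain error bounds that follow a slowly varying point density, but their approximant is not the interpolant. Oversampling near a boundary is also a known device [19]. We know of no earlier lower bound on the allocation for the single-kernel model, and of no design shown to be optimal for it.

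Several of our tools come from elliptic regularity theory. The test function of Lemma 3.1 is an elementary instance of the transmission calculus of Hörmander and Grubb [8]. Lemma 3.3 uses the difference quotient argument of Savaré [20], which was applied to nonlocal operators in [2]. A related gain of half an order appears in Johnson [11]. Lemma 4.3 is a screening estimate [23], proved in the manner of the local energy estimates in [18, 9, 1].

### 1.2 Methodology and Contributions

Section 2 describes the model. Throughout, there are two adjacent cubes in dimension $d\ge2$, the parameters satisfy Assumption 2.1, and a design is judged by its worst-case maximal EI over a Sobolev class.

Section 3 treats designs that are quasi-uniform in each cube, as in [5]. Theorem 3.4 shows that every polynomial imbalance costs at least the factor $(N_1/N_2)^{(\nu-1/2)/d}$, and that this is sharp. Beyond an explicit imbalance, the EI is unbounded for a single fixed objective.

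Section 4 allows arbitrary designs fixed in advance. For $\nu>2$, Theorem 4.5 gives the necessary and sufficient sample sizes up to constants. The optimal exponent is the minimum of $\rho_2/\rho_1$ and two new exponents. One is $d/(d-1)$ and comes from the interface. The other comes from the local scale estimator.

These results do not contradict the theorems of [5], which concern separate posteriors. Section 5 evaluates the rates for the Matérn-$5/2$ kernel used in the experiments of [5].

## 2. Inhomogeneous Bayesian Optimization

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants depend only on $d$, the kernel, $\nu_1$, $\nu_2$, and parameters that are explicitly held fixed.

### 2.1 Single-Kernel Model

Let $\mathcal X_1=[0,1]^{d-1}\times[-1,0]$, $\mathcal X_2=[0,1]^d$ and $\mathcal X=\mathcal X_1\cup\mathcal X_2$. A *design* is a finite set $X\subset\mathcal X$ for which $X_1=X\cap\mathcal X_1$ and $X_2=X\setminus\mathcal X_1$ are nonempty. Put $N_i=|X_i|$. The fill distance on a set $G$ is $h(X,G)=\sup_{x\in G}\operatorname{dist}(x,X)$. A set is *$q$-separated* if its points are at least $q$ apart.

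**Assumption 2.1.** The following hold throughout the article.

1. *Kernel:* $d\ge2$, and $k$ is a Matérn kernel with a fixed length-scale and smoothness $\nu>1$.
2. *Local regularity:* $0<\nu_1<\min(2,\nu-1/2)$, $\nu_1<\nu_2\le\nu$ and $\nu_2\ne2$.

The condition $\nu_1<2$ is needed for the exponent in (1.1) to exceed one. When $\nu\ge5/2$, it implies $\nu_1<\nu-1/2$. Set
$$\alpha=\nu+d/2,\qquad \beta_i=\nu_i+d/2,\qquad s_2=\min(\nu_2,2),$$
so that $\rho_1=\nu_1/d$ and $\rho_2=s_2/d$. With $\mathcal H^\beta$ denoting the Sobolev space of order $\beta$, the class of objectives is
$$\mathcal F=\big\{f:\ \|f\|_{\mathcal H^{\beta_1}(\mathcal X)}\le1,\ \|f\|_{\mathcal H^{\beta_2}(\mathcal X_2)}\le1\big\}.$$
Its members satisfy the local regularity assumption of [5].

Let $m$ and $P$ be the posterior mean and standard deviation of $\mathcal{GP}(0,k)$ given the values of $f$ on all of $X$. Let $x^*$ be the best point of $X$. The local scales and regional acquisition functions are
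$$\hat\sigma_i^2=\frac{f(X_i)^\top K(X_i,X_i)^{-1}f(X_i)}{N_i},\qquad \mathbf{EI}_i(x)=\mathbb E\big(m(x)-f(x^*)+\hat\sigma_iP(x)Z\big)_+,$$
where $K(X_i,X_i)$ is the kernel matrix and $Z$ is standard normal. It follows that
$$\big(m(x)-f(x^*)\big)_+\le\mathbf{EI}_i(x)\le|m(x)-f(x)|+\big(\max\nolimits_{\mathcal X}f-f(x^*)\big)+\hat\sigma_iP(x),\tag{2.1}$$
$$\mathbf{EI}_i(x)\ge\hat\sigma_iP(x)/\sqrt{2\pi}-\big(f(x^*)-m(x)\big)_+.\tag{2.2}$$
The level that a design guarantees is
$$\mathcal E(X)=\sup_{f\in\mathcal F}\ \max_{i=1,2}\ \sup_{x\in\mathcal X_i}\mathbf{EI}_i(x).$$

### 2.2 Kernel Interpolation

Multiplying $k$ by a constant changes neither $m$ nor $\hat\sigma_iP$. We may therefore assume that its RKHS is $\mathcal H^\alpha=\mathcal H^\alpha(\mathbb R^d)$ with inner product
$$\langle u,v\rangle=(Lu,v),\qquad L=(\kappa^2-\Delta)^\alpha,$$
where $\kappa>0$ and $(\cdot,\cdot)$ is the distributional pairing. We write $\|\cdot\|$ for the corresponding norm, and $\hat u(\xi)=\int u(y)e^{-i\xi\cdot y}dy$.

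Let $W=\{u\in\mathcal H^\alpha:u|_X=0\}$ and let $I_X$ be kernel interpolation on $X$, so that $m=I_Xf$. On $\mathcal H^\alpha$, the operator $I_X$ is the orthogonal projection onto $W^\perp$. Moreover [25, 13],
$$P(x)=\sup\{|u(x)|:u\in W,\ \|u\|\le1\},\qquad \hat\sigma_i=N_i^{-1/2}\|I_{X_i}f\|.$$

The substitution $x=z+ty$ with $0<t\le1$ replaces $\kappa$ by $t\kappa$, multiplies norms by $t^\nu$, and commutes with interpolation. We keep the same symbols after such a substitution. The following facts hold uniformly as $\kappa$ decreases.

First, $\|u\|\lesssim\|u\|_{\mathcal H^\alpha}$, and the reverse bound holds for $u$ supported in $Q=[-1,1]^d$.

Second, the convolution kernel $J$ of $L$ satisfies
$$|\partial_1^MJ(y)|\lesssim|y|^{-d-2\alpha-M}\qquad(y\ne0)\tag{2.3}$$
for each fixed integer $M\ge0$. For $\kappa=1$ this is the kernel bound for a symbol of order $2\alpha$ [22, Chapter VI, Section 4]. The general case follows by scaling.

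Third, let $\Pi$ be the polynomials of degree less than $\alpha$, and let $|u|_G$ be the Sobolev–Slobodeckij seminorm of order $\alpha$ on $G$. Then $\sum_G|u|_G^2\lesssim\|u\|^2$ for any family of boxes with bounded overlap. By the Bramble–Hilbert lemma [6] and Sobolev embedding, on every cube $G$ of side $t$ there is $p\in\Pi$ with
$$\|u-p\|_{L^\infty(G)}+t\|\nabla(u-p)\|_{L^\infty(G)}\lesssim t^\nu|u|_G.\tag{2.4}$$

The next two lemmas are standard [16, 17]. We include short proofs of the forms that we use.

**Lemma 2.2.** *There is $c_0>0$ with the following property. Let $G$ be a closed box with sides at least $h/c_0$ and $h(X,G)\le h$. If $u\in\mathcal H^\alpha$ vanishes on $X\cap G$, then*
$$\|u\|_{L^\infty(G)}+h\|\nabla u\|_{L^\infty(G)}\lesssim h^\nu|u|_G,\qquad\|u\|_{L^2(G)}\lesssim h^\alpha|u|_G.$$
*In particular, $P\lesssim h^\nu$ on $G$. If $G=Q$, then also $|u(y)|\lesssim(1+|y|)^{\alpha+\nu}\|u\|$ on $\mathbb R^d$.*

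*Proof.* Let $G'\subset G$ be a cube of side $h/c_0$. For small $c_0$, Markov's inequality gives $\sup_{G'}|p|\le2\max_{X\cap G'}|p|$ for all $p\in\Pi$. The polynomial in (2.4) is therefore $O(h^\nu|u|_{G'})$ on $G'$, and so is $h|\nabla p|$. Covering $G$ by such cubes with bounded overlap proves the first two bounds.

For the last bound, apply (2.4) on $[-R,R]^d$ with $R\ge1$. The polynomial is $O(R^\nu\|u\|)$ on $X\cap Q$, and hence on $Q$. It is therefore $O(R^{\alpha+\nu}\|u\|)$ on $[-R,R]^d$. ∎

Fix a smooth function $\varphi$ supported in $\{|y|<1/2\}$ with $\varphi(0)=1$ and $0\le\varphi(y)\le(1-|y|^2)_+$. Write $\varphi_{z,q}=\varphi((\cdot-z)/q)$. If $Y$ is finite and $q$-separated with $q\le1$, then
$$\Big\|\sum_{z\in Y}c_z\varphi_{z,q}\Big\|_{\mathcal H^\beta}\lesssim q^{d/2-\beta}\Big(\sum_{z\in Y}c_z^2\Big)^{1/2}\qquad(\beta\ge0).\tag{2.5}$$
For integer $\beta$ this holds because the supports are disjoint, and interpolation gives the other orders. A single bump shows that $P(x)\gtrsim\operatorname{dist}(x,X)^\nu$ on $\mathcal X$.

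**Lemma 2.3.** *Let $i\in\{1,2\}$, $\|u\|_{\mathcal H^{\beta_i}(\mathbb R^d)}\lesssim1$ and $0<q\le1$.*

1. *For every finite $q$-separated set $Y$, there is $g\in\mathcal H^\alpha$ with $g=u$ on $Y$ and*
$$\|g\|\lesssim q^{\nu_i-\nu},\qquad\|g\|_{\mathcal H^{\beta_i}}\lesssim1,\qquad\|g-u\|_\infty\lesssim q^{\nu_i}.$$
2. *The maximum of $u$ on a cube of side $q$ exceeds its maximum over the vertices by $O(q^{\min(\nu_i,2)})$.*

*Proof.* Let $u_q$ be the part of $u$ with frequencies $|\xi|\le1/q$. Sobolev embedding on unit cubes, rescaled by $q$, gives
$$\|u-u_q\|_\infty^2+\sum_{z\in Y}|(u-u_q)(z)|^2\lesssim q^{2\nu_i}.$$
By (2.5), the function $g=u_q+\sum_z(u-u_q)(z)\varphi_{z,q}$ satisfies the first claim.

Since $\nu_i\neq2$, the Cauchy–Schwarz inequality bounds the second derivatives of $u_q$ by $O(q^{\min(\nu_i-2,0)})$. Thus $u$ is within $O(q^{\min(\nu_i,2)})$ of an affine function on the cube. An affine function is maximized at a vertex. ∎

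We apply Lemma 2.3 to Sobolev extensions of $f$ and of $f|_{\mathcal X_2}$. We also use Stein's extension operator for a fixed box, which is bounded on $L^2$ and on $\mathcal H^\alpha$ simultaneously [21, Chapter VI].

## 3. Sampling Allocation for Piecewise Quasi-Uniform Designs

This section computes the effect of an abrupt change of sampling density at the interface.

### 3.1 Overshoot at the Interface

The posterior mean is orthogonal to every function in $W$. We apply this to a function that is supported in a gap of the design and reaches down to the interface. Write $y=(y',y_d)$, $Q^-=Q\cap\{y_d\le0\}$ and $Q^+=Q\setminus Q^-$.

Fix an integer $M\ge2$. Choose $a=\partial_1^Ma_0$ with $a_0\in C_c^\infty((-1,1)^{d-1})$ and $\|a\|_{L^2}=1$. Choose $\chi\in C_c^\infty(-1,1)$ equal to one near zero. Define
$$V(y)=a(y')\,\chi(y_d)\,\frac{(y_d)_+^\alpha}{\Gamma(\alpha+1)},\qquad\mu_j(t)=\frac{(-t)_+^{2j-\alpha}}{\Gamma(2j+1-\alpha)}.$$
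The distribution $\mu_j$ is defined by analytic continuation in the exponent [10, Section 3.2]. It is homogeneous of degree $2j-\alpha$ and supported in $(-\infty,0]$. For integer $\alpha$, the distribution $\mu_0$ is, up to sign, the derivative of order $\alpha-1$ of the Dirac mass. With $n=\lceil\alpha\rceil$ and $\Delta'$ the Laplacian in $y'$, put
$$\mu=\sum_{j=0}^{n-1}\binom{\alpha}{j}\big[(\Delta'-\kappa^2)^ja\big]\otimes(\chi\mu_j).$$

**Lemma 3.1.** *We have $V\in\mathcal H^\alpha$ and $LV=\psi-\mu$, where $|\psi(y)|\lesssim(1+|y|)^{-d-2\alpha-M}$. For all $u\in\mathcal H^\alpha$ and $R\ge1$,*
$$|(\mu,u)|\lesssim R^{\alpha-1/2}\|u\|_{L^2(Q^-)}+R^{-1/2}\|u\|_{\mathcal H^\alpha(Q^-)}.\tag{3.1}$$
*The constants are uniform as $\kappa$ decreases.*

*Proof.* Write $\xi=(\xi',\tau)$ and $\omega^2=\kappa^2+|\xi'|^2$. For $\tau\ne0$, the Fourier transform of $(\pm t)_+^\lambda/\Gamma(\lambda+1)$ is $(\pm i\tau)^{-\lambda-1}$ [10, Example 7.1.17]. Multiplication by $\chi$ makes the transform smooth and changes it by a rapidly decreasing function on $|\tau|\ge1$. In particular, $V\in\mathcal H^\alpha$.

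Since $n\ge\alpha$, the Taylor remainder of order $n$ of $(1+s)^\alpha$ is $O(s^n)$ for all $s\ge0$. Hence
$$(\omega^2+\tau^2)^\alpha(i\tau)^{-\alpha-1}=-\sum_{j=0}^{n-1}\binom\alpha j(-\omega^2)^j(-i\tau)^{\alpha-1-2j}+O\big(\omega^{2n}|\tau|^{\alpha-1-2n}\big).$$
Thus $\psi=LV+\mu$ satisfies $|\hat\psi(\xi)|\lesssim|\hat a(\xi')|(1+|\xi'|)^{2n}(1+|\tau|)^{-\alpha-1}$. This is integrable, so $\psi$ is bounded. Outside $2Q$ we have $\psi=LV$, and the decay follows from (2.3) and $a=\partial_1^Ma_0$.

Similarly, $|\hat\mu(\xi)|\lesssim|\hat a(\xi')|(1+|\xi'|)^{2n}(1+|\tau|)^{\alpha-1}$, so $\mu\in\mathcal H^{-\alpha}$. Splitting at $|\tau|=R$ and applying the Cauchy–Schwarz inequality gives (3.1) with norms over $\mathbb R^d$. Small downward translates of $\mu$ are supported in the interior of $Q^-$ and converge to $\mu$ in $\mathcal H^{-\alpha}$. Therefore $(\mu,u)$ depends only on $u|_{Q^-}$, and we may replace $u$ by its Stein extension from $Q^-$. ∎

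Let $\Sigma=[1/4,3/4]^{d-1}\times\{0\}$ be the middle of the interface. The next lemma requires no separation of the design points.

**Lemma 3.2 (Overshoot).** *For every integer $M\ge2$ there are $A,H_0>0$ with the following property. Let $H\le H_0$, $H^M\le h\le H/A$ and $z\in\Sigma$. Suppose that $h(X,\mathcal X_1)\le h$ and that $z+HQ^+$ contains no design point. Then some $f\in\mathcal F$ vanishes on $\mathcal X_2$ and satisfies*
$$\sup_{\mathcal X_2}m-\|f\|_\infty\gtrsim h^{\nu_1}(H/h)^{\nu-1/2}.$$

*Proof.* Use the coordinates $y=(x-z)/H$. Put $\eta=h/H$ and $\varepsilon=B\eta$. We first choose $B\ge1$ large, then $A$ large enough to make $\varepsilon$ small, and finally $H_0\le1/4$ small.

*Step 1: the data.* Choose $\zeta\in C_c^\infty(-1,1)$ with $(\mu_0,\zeta)=1$ as follows. If $\alpha$ is not an integer, take $\zeta$ supported in $(-1,0)$, where $\mu_0$ is a nonvanishing function. If $\alpha$ is an integer, take a multiple of $t^{\alpha-1}\chi(t)$. In both cases $\zeta(0)=0$. Also $\zeta\mathbf 1_{t\le0}\in\mathcal H^{\beta_1}(\mathbb R)$, because $\beta_1<\alpha-1/2$. Set
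$$g(y)=\varepsilon^{\alpha-1}a(y')\zeta(y_d/\varepsilon),\qquad f_0=g\,\mathbf 1_{y_d\le0}.$$
Scaling in $y_d$ gives
$$\|g\|\lesssim\varepsilon^{-1/2},\qquad\|g\|_\infty\lesssim\varepsilon^{\alpha-1},\qquad\|f_0\|_{\mathcal H^{\beta_1}}\lesssim\varepsilon^{\nu-\nu_1-1/2}.\tag{3.2}$$
By homogeneity, the $j$th term of $(\mu,g)$ is a bounded multiple of $\varepsilon^{2j}$, and the term $j=0$ equals one. Hence $(\mu,g)=1+O(\varepsilon^2)$.

*Step 2: orthogonality.* Since $Q^+$ contains no design point, $f_0=g$ on $X$ and $V\in W$. Let $m=I_Xf_0=I_Xg$ and $e=m-g$. Then $e\in W$ and $\|e\|\lesssim\varepsilon^{-1/2}$. Lemma 2.2 gives
$$\|e\|_{L^2(Q^-)}\lesssim\eta^\alpha\varepsilon^{-1/2},\qquad\|e\|_{\mathcal H^\alpha(Q^-)}\lesssim\varepsilon^{-1/2}.$$
Taking $R=1/\eta$ in (3.1) yields $|(\mu,e)|\lesssim B^{-1/2}$. Since $\langle V,m\rangle=0$,
$$\int\psi m=(\mu,g)+(\mu,e)=1+O(\varepsilon^2)+O(B^{-1/2})\ge\tfrac12.$$

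*Step 3: locating the large value.* In the original coordinates, $m$ has norm $O(H^{-\nu}\varepsilon^{-1/2})$, which also bounds $\|m\|_\infty$. The rescaled domain contains the ball of radius $1/(4H)$, and $\varepsilon\ge H^{M}$. The part of $\int\psi m$ outside the domain is therefore
$$O\big(H^{2\alpha+M-\nu}\varepsilon^{-1/2}\big)=O(H^\alpha).$$
As $\|\psi\|_{L^1}\lesssim1$, we conclude that $\sup_{\mathcal X}|m|\ge c$, with $c>0$ independent of $A$ and $B$.

On $\mathcal X_1$, Lemma 2.2 gives $|m|\lesssim\varepsilon^{\alpha-1}+\eta^\nu\varepsilon^{-1/2}\lesssim\varepsilon^{1/2}$. The large value thus occurs in $\mathcal X_2$. After changing the sign of $g$ if necessary, $\sup_{\mathcal X_2}m-\|f_0\|_\infty\ge c/2$.

By (3.2), the $\mathcal H^{\beta_1}$-norm of $f_0$ in the original coordinates is $O(H^{-\nu_1}(h/H)^{\nu-\nu_1-1/2})$. Normalizing $f_0$ proves the claim. ∎

### 3.2 The Exact Rate

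For positive integers $1/H$ and $H/h$, the *two-grid design* is given by
$$X_1=h\mathbb Z^d\cap\mathcal X_1,\qquad X_2=(H\mathbb Z^d\cap\mathcal X)\setminus\mathcal X_1.$$

**Lemma 3.3.** *For small $H$, the two-grid design satisfies*
$$\sup_{f\in\mathcal F}\|m-f\|_{L^\infty(\mathcal X)}+\mathcal E(X)\lesssim h^{\nu_1}(H/h)^{\nu-1/2}.$$

*Proof.* Fix $x\in\mathcal X$ and let $W^-=\{u\in W:u|_{\mathcal X_1}=0\}$. Let $v\in W$ and $w\in W^-$ represent evaluation at $x$ on these two spaces. Then $\|w\|\le\|v\|=P(x)\lesssim H^\nu$.

*Step 1: $w$ has half an extra derivative.* Let $y_0$ be the center of $\mathcal X_1$. For $|z|\le t\le H$, define
$$S_zy=y_0+(1-2t)(y-y_0)+z.$$
This map sends $\mathcal X_1$ into $\mathcal X_1$ and $\mathcal X$ into $\mathcal X$, and it moves points of $\mathcal X$ by $O(t)$. The Fourier formula for the norm gives $\|w\circ S_z\|\le(1+Ct)\|w\|$. By Lemma 2.2,
$$|w(S_zy)-w(y)|\lesssim tH^{\nu-1}|w|_{G_y}\qquad(y\in\mathcal X),$$
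where $G_y\subset\mathcal X$ is a cube of side $CH$ containing $y$ and $S_zy$.

Put $p=\sum_{y\in X_2}w(S_zy)\varphi_{y,H}$. Since $w$ vanishes on $X_2$, (2.5) gives $\|p\|\lesssim(t/H)\|w\|$, and also $\|p\|_\infty\lesssim tH^{\nu-1}\|w\|$. The function $u=w\circ S_z-p$ belongs to $W^-$, so
$$\|u-w\|^2=\|u\|^2-\|w\|^2+2\big(w(x)-u(x)\big)\lesssim tH^{2\nu-1}.$$
The same bound follows for $\|w\circ S_z-w\|^2$. Comparing $S_z$ with $S_0$ then gives $\|w(\cdot+z)-w\|^2\lesssim tH^{2\nu-1}$.

Averaging over $|z|\le t$ shows that the frequencies $|\xi|\ge1/t$ contribute $O(tH^{2\nu-1})$ to $\|w\|^2$. Hence the $j$th dyadic frequency block of $w$, for $j\ge0$, has norm $O(2^{-j/2}H^{\nu-1/2})$. For $2^j\lesssim1/H$ this already follows from $\|w\|\lesssim H^\nu$. Summing separately over $2^j\le1/h$ and $2^j>1/h$ gives
$$|\langle g,w\rangle|\lesssim H^{\nu-1/2}h^{1/2}\big(h^{\beta-\alpha}\|g\|_{\mathcal H^\beta}+\|g\|\big)\tag{3.3}$$
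for $g\in\mathcal H^\alpha$ and $\beta\in\{0,\beta_1\}$. The first sum is dominated by its last term because $\beta<\alpha-1/2$.

*Step 2: $v$ is close to $w$.* The difference $e=v-w$ lies in $W$ and is orthogonal to $W^-$. Let $\tilde e$ be the Stein extension of $e|_{\mathcal X_1}$, multiplied by a fixed smooth function of $y_d/h$ that equals one for $y_d\le0$ and zero for $y_d\ge h$. Lemma 2.2 gives
$$\|\tilde e\|+h^{-\alpha}\|\tilde e\|_{L^2}\lesssim\|e\|.$$
Sobolev embedding at scale $h$ then gives $|\tilde e(x)|\lesssim h^\nu\|e\|$. Since $\tilde e\in W$ and $e-\tilde e\in W^-$, (3.3) with $\beta=0$ yields
$$\|e\|^2=\langle e,\tilde e\rangle=\tilde e(x)-\langle w,\tilde e\rangle\lesssim H^{\nu-1/2}h^{1/2}\|e\|.$$
Consequently, (3.3) also holds with $v$ in place of $w$.

*Step 3: conclusion.* Let $g$ be the interpolant of $f$ on $X$ from Lemma 2.3, with $i=1$ and $q=h$. Since $g-m\in W$ and $m\perp W$,
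$$|g(x)-m(x)|=|\langle g,v\rangle|\lesssim H^{\nu-1/2}h^{1/2+\nu_1-\nu}.$$
Also $|g(x)-f(x)|\lesssim h^{\nu_1}$, which proves the error bound. By Lemmas 2.2 and 2.3, the other two terms on the right of (2.1) are $O(H^{\nu_1})$. This is no larger than the claimed bound because $\nu_1<\nu-1/2$. ∎

A sequence of designs is *piecewise quasi-uniform* if, for fixed $c,C>0$ and $i=1,2$, the set $X_i$ is $cN_i^{-1/d}$-separated and $h(X_i,\mathcal X_i)\le CN_i^{-1/d}$. This is the design assumption of [5].

**Theorem 3.4.** *Suppose that Assumption 2.1 holds. Consider a piecewise quasi-uniform sequence with $N_1/N_2\to\infty$ and $N_1\lesssim N_2^r$ for some $r>1$. Then, for all large $N_2$,*
$$\mathcal E(X)\gtrsim N_1^{-\rho_1}\Big(\frac{N_1}{N_2}\Big)^{(\nu-1/2)/d},\tag{3.4}$$
*and two-grid designs attain this order. If moreover*
$$N_1\asymp N_2^r\qquad\text{with}\qquad r>\frac{\nu-1/2}{\nu-1/2-\nu_1},$$
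*then there is a fixed $f\in\mathcal F$, vanishing on $\mathcal X_2$, for which $\sup_{\mathcal X_2}\mathbf{EI}_2$ is unbounded along the sequence.*

*Proof.* Put $h=CN_1^{-1/d}$ and $H=c'N_2^{-1/d}$. Take $z,z'\in\Sigma$ that differ by $3H$ in the first coordinate only. For small $c'$, the disjoint sets $z+HQ^+$ and $z'+HQ^+$ together contain at most one design point. One of them is therefore empty. Lemma 3.2 with $M>r$, together with (2.1), gives (3.4). Lemma 3.3 gives the matching upper bound.

Under the last hypothesis, the right side of (3.4) tends to infinity. Consider the maps $f\mapsto m|_{\mathcal X_2}$ from the Banach space $\{f\in\mathcal H^{\beta_1}(\mathcal X):f|_{\mathcal X_2}=0\}$ to $C(\mathcal X_2)$. Their norms tend to infinity by Lemma 3.2. By the uniform boundedness principle, $\sup_{\mathcal X_2}|m|$ is unbounded for some $f$ in the unit ball. Since $f$ is bounded, (2.1) proves the claim for $f$ or for $-f$. ∎

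For fixed $N_2$, the bound (3.4) increases with $N_1$. Additional evaluations in the rough subdomain thus make the worst case in the smooth subdomain worse.

**Remark 3.5.** A single objective, depending only on $N_1$, $N_2$ and the fixed constants, produces a mean error of at least the order (3.4) for all such designs at once. Take the sum of the two functions built in Step 1 of Lemma 3.2 at $z$ and $z'$. Work in the coordinates of an empty half-cube, and let $g$ be the corresponding sum of smooth functions. At most one $y\in X_2$ has $g(y)\ne0$, and then $y_d<\varepsilon$ and $|g(y)|\lesssim y_d^{\alpha-1}$. Subtracting $g(y)\varphi_{y,y_d}$ restores the data without changing $g$ on $\mathcal X_1$. This correction has norm $O(y_d^{d/2-1})=O(1)$, so Steps 2 and 3 bound $\sup_{\mathcal X_2}|m|$ from below as before. Choosing a piecewise quasi-uniform design of these sizes adaptively therefore does not remove the error in the mean.

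## 4. Sampling Allocation for Arbitrary Designs

We now drop quasi-uniformity and ask which sample sizes allow $\mathcal E(X)\le\delta$. Define
$$r_*=\min\Big\{\frac{\rho_2}{\rho_1},\ \frac d{d-1},\ \frac{\alpha}{\nu-\nu_2+\nu_1}\Big\}.\tag{4.1}$$
All three entries exceed one.

### 4.1 Necessary Sample Sizes

A bump hidden between design points does not affect the EI. A bound on the fill distance must therefore be deduced from functions that the data do see.

**Lemma 4.1.** *Let $\nu>2$. If $\delta$ is small and $\mathcal E(X)\le\delta$, then $h(X,\mathcal X)\lesssim\delta^{1/s_2}$ and $h(X,\mathcal X_1)\lesssim\delta^{1/\nu_1}$.*

*Proof.* *Step 1: the fill distance tends to zero with $\delta$.* Otherwise there are designs with $\mathcal E(X)\to0$ that all miss a fixed open ball $U\subset\mathcal X$. Small constants of both signs belong to $\mathcal F$, so (2.1) shows that $I_X1\to1$ uniformly on $\mathcal X$. These interpolants are bounded in $\mathcal H^\alpha$ and orthogonal to $C_c^\infty(U)$. A weak limit point $u\in\mathcal H^\alpha$ therefore satisfies $u=1$ and $Lu=0$ in $U$.

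For integer $\alpha$ this is impossible, since then $Lu=\kappa^{2\alpha}$ in $U$. For non-integer $\alpha$ we use Murata's anti-locality theorem [15]: if $v\in\mathcal H^{2\alpha}(\mathbb R^d)$ and both $v$ and $Lv$ vanish on a nonempty open set, then $v=0$. Apply it to the partial derivatives of a narrow mollification of $u$. The mollification is then identically one, which contradicts $u\in L^2(\mathbb R^d)$.

*Step 2: a gap produces an overshoot.* Suppose that $z\in\mathcal X$ has $q=\operatorname{dist}(z,X)>0$ and $P(z)\lesssim q^\nu$. For $q\le\varepsilon\le1$, the function $u=\varphi_{z,\varepsilon}$ satisfies
$$\max_Xu\le1-(q/\varepsilon)^2,\qquad I_Xu(z)\ge1-P(z)\|u\|\ge1-C(q/\varepsilon)^\nu.$$
Since $\nu>2$, there is a constant $A_1\ge1$ such that
$$I_Xu(z)-\max_Xu\ge\tfrac12(q/\varepsilon)^2\qquad\text{whenever }A_1q\le\varepsilon\le1.\tag{4.2}$$
By (2.5), $c\varepsilon^{\nu_2}u\in\mathcal F$ for a small constant $c$. If $z_d\le-\varepsilon$, then $u$ vanishes on $\mathcal X_2$, and also $c\varepsilon^{\nu_1}u\in\mathcal F$.

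*Step 3: the two bounds.* Let $z$ attain $q=h(X,\mathcal X)$. Step 1 and Lemma 2.2 give $P(z)\lesssim q^\nu$. Taking $\varepsilon=A_1q$ and $\varepsilon=1$ in (4.2) gives $\delta\gtrsim\max(q^{\nu_2},q^2)=q^{s_2}$.

For $0\le t\le1/2$, put $q(t)=h(X,\mathcal X\cap\{x_d\le-t\})$. This function is positive and $1$-Lipschitz, and $A_1q(1/2)<1/2$ for small $\delta$. Hence $A_1q(t)=t$ for some $t\in(0,1/2)$. Let $z$ attain $q(t)$. Lemma 2.2 gives $P(z)\lesssim q(t)^\nu$, and $z_d\le-t$. Thus (4.2) with $\varepsilon=t$ gives $\delta\gtrsim t^{\nu_1}$. Finally, $q(0)\le q(t)+t\lesssim\delta^{1/\nu_1}$. ∎

**Lemma 4.2.** *Let $\nu>2$. If $\delta$ is small and $\mathcal E(X)\le\delta$, then, with $h=\delta^{1/\nu_1}$,*
$$N_1\gtrsim h^{-d},\qquad N_2\gtrsim\max\big\{h^{-d\nu_1/s_2},\ h^{-(d-1)},\ h^{-d(\nu-\nu_2+\nu_1)/\alpha}\big\}=h^{-d/r_*}.$$

*Proof.* The bound on $N_1$ and the first bound on $N_2$ follow from Lemma 4.1 by a volume comparison in the middle of each cube.

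Apply Lemma 3.2 with $M=2$, with the fill distance bound $Ch$ from Lemma 4.1, and with $H=C'h$. If the constant $C'$ is large, the overshoot in that lemma would exceed $\delta=h^{\nu_1}$. Therefore
$$X_2\cap(z+HQ^+)\ne\emptyset\qquad\text{for every }z\in\Sigma.\tag{4.3}$$
Counting disjoint half-cubes gives $N_2\gtrsim h^{-(d-1)}$.

For the third bound, let $n_0=\dim\Pi+1$. Apply (4.3) at $n_0$ points spaced $3H$ apart along the first coordinate. This gives $H$-separated points $y_1,\dots,y_{n_0}\in X_2$ in a cube of side $3n_0H$. Choose $c_j$ with $\sum_j|c_j|=1$ and $\sum_jc_jp(y_j)=0$ for all $p\in\Pi$. For a small constant $c$, (2.5) shows that
$$f=cH^{\nu_2}\sum_j\operatorname{sign}(c_j)\,\varphi_{y_j,H}\in\mathcal F.$$
Applying (2.4) to $u=I_{X_2}f$ gives $cH^{\nu_2}=\sum_jc_ju(y_j)\lesssim H^\nu\|u\|$. Hence
$$\hat\sigma_2\gtrsim h^{\nu_2-\nu}N_2^{-1/2}.$$

Some $x\in[1/4,3/4]^d$ has $\operatorname{dist}(x,X)\gtrsim N_2^{-1/d}$, and so $P(x)\gtrsim N_2^{-\nu/d}$. Choose the sign of $f$ so that $m(x)\ge0$. Since $f(x^*)\lesssim h^{\nu_2}\le\delta$, (2.2) gives
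$$h^{\nu_2-\nu}N_2^{-\alpha/d}\lesssim\hat\sigma_2P(x)\lesssim\delta=h^{\nu_1},$$
which is the third bound. ∎

The last two bounds are linked. The interface forces a fine layer of points into $\mathcal X_2$. That layer can inflate the scale estimate, which is then used throughout $\mathcal X_2$.

### 4.2 Graded Designs

To attain these bounds, we need to know that distant data have little influence in a well-sampled region.

**Lemma 4.3.** *Let $G=x+RQ$ with $0<R\le1$, and suppose that $h(X,G)\le\ell\le c_0R$. If $g\in\mathcal H^\alpha$ vanishes on $X\cap G$, then*
$$|I_Xg(x)|\lesssim\ell^{\alpha+\nu}R^{-\alpha}\|g\|.$$

*Proof.* Rescale $G$ to $Q$, and put $\eta=\ell/R$, $u=I_Xg$ and $n=\lceil\alpha\rceil$. Fix smooth cutoffs $\chi_0,\dots,\chi_n$ supported in the interior of $Q$, with $\chi_j=1$ near $\operatorname{supp}\chi_{j+1}$ and $\chi_n(0)=1$. The functions $u_j=\chi_ju$ belong to $W$. Lemma 2.2 and interpolation of Sobolev norms give
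$$\|u_0\|\lesssim\|u\|,\qquad\|u_j\|_{L^2}\lesssim\eta^\alpha\|u_j\|,\qquad\|u_j\|_{\mathcal H^{\alpha-1}}\lesssim\eta\|u_j\|.$$
Let $v=\chi_{j+1}u_{j+1}\in W$. Since $u\perp W$,
$$0=\langle u_j,v\rangle+\langle(1-\chi_j)u,v\rangle.\tag{4.4}$$

The gradient of the symbol of $L$ is $O((1+|\xi|)^{2\alpha-1})$, and $\hat\chi_{j+1}$ decreases rapidly. By Peetre's and Young's inequalities, the commutator $[L,\chi_{j+1}]$ is bounded from $\mathcal H^{\alpha-1}$ to $\mathcal H^{-\alpha}$, uniformly as $\kappa$ decreases. As $\chi_{j+1}u_j=u_{j+1}$, the first term in (4.4) equals
$$\|u_{j+1}\|^2+O\big(\eta\|u_j\|\,\|u_{j+1}\|\big).$$

On the support of $1-\chi_j$, (2.3) gives $|Lv(y)|\lesssim\|u_{j+1}\|_{L^2}(1+|y|)^{-d-2\alpha}$. Lemma 2.2 gives $|u(y)|\lesssim(1+|y|)^{\alpha+\nu}\|u\|$. The product is integrable because $\nu<\alpha$, so the second term in (4.4) is $O(\eta^\alpha\|u\|\,\|u_{j+1}\|)$.

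Thus $\|u_{j+1}\|\lesssim\eta\|u_j\|+\eta^\alpha\|u\|$, and iteration gives $\|u_n\|\lesssim\eta^\alpha\|u\|$. By Lemma 2.2, $|u(0)|=|u_n(0)|\lesssim\eta^{\alpha+\nu}\|u\|$. Undoing the rescaling contributes the factor $R^\nu$, and $\|u\|\le\|g\|$. ∎

For $0<h\le H$, define the mesh function
$$\ell(x)=\min\big\{H,\ h^{1-\gamma}(h+D(x))^\gamma\big\},\qquad D(x)=\operatorname{dist}(x,\mathbb R^d\setminus\mathcal X_2),\qquad\gamma=\frac{\alpha}{\alpha+\nu}.$$
Here $1/2<\gamma<1$. The function $\ell$ is $1$-Lipschitz and equals $h$ on $\mathcal X_1$. Subdivide $\mathcal X_1$ and $\mathcal X_2$ dyadically, stopping at a cube $G$ as soon as $\operatorname{diam}G\le\min_G\ell$. The *graded design* consists of the vertices of the resulting cubes.

**Lemma 4.4.** *If $h$ is small and $h\le H\le h^{(d-1)/d}$, then the graded design has $N_1\asymp h^{-d}$, $N_2\asymp H^{-d}$ and*
$$\mathcal E(X)\lesssim h^{\nu_1}+H^{s_2}+h^{\nu_2-\nu}H^\alpha.$$
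*The same bound holds for $\|m-f\|_{L^\infty(\mathcal X)}$ and $\max_{\mathcal X}f-f(x^*)$, uniformly over $f\in\mathcal F$.*

*Proof.* *Step 1: geometry.* The parent of a final cube $G$ violates the stopping rule. Since $\ell$ is $1$-Lipschitz, $\operatorname{diam}G\le\ell\le4\operatorname{diam}G$ on $G$. The vertices of a cube of side $t$ lie in $t\mathbb Z^d$. It follows that $\operatorname{dist}(x,X)\le\ell(x)$ on $\mathcal X$, and that $|y-y'|\gtrsim\min(\ell(y),\ell(y'))$ for distinct $y,y'\in X$. Hence $N_1\asymp h^{-d}$. Since $\gamma d>1$,
$$H^{-d}\lesssim N_2\asymp\int_{\mathcal X_2}\ell^{-d}\lesssim H^{-d}+h^{-d}\int_0^\infty(1+t/h)^{-\gamma d}dt\lesssim H^{-d}+h^{1-d}\lesssim H^{-d}.$$

We have $\ell(x)\le h+D(x)$. On a cube in $\mathcal X$ of side $A_2\ell(x)$ containing $x$, this gives $\ell\le(1+A_2\sqrt d)^\gamma\ell(x)$. For a large constant $A_2$, the right side is at most $c_0A_2\ell(x)$. Lemma 2.2 therefore gives
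$$P(x)\lesssim\ell(x)^\nu\qquad(x\in\mathcal X).\tag{4.5}$$

*Step 2: the mean.* Lemma 2.3 provides $g$ with $g=f$ on $X$, $\|g\|\lesssim h^{\nu_1-\nu}$ and $|g-f|\lesssim h^{\nu_1}$ on $\mathcal X$. Fix a large constant $A_3$. If $D(x)\le A_3h$, then $\ell(x)\asymp h$, and (4.5) gives $|m(x)-f(x)|\lesssim h^{\nu_1}$.

Otherwise put $R=D(x)/(2\sqrt d)$ and $G=x+RQ\subset\mathcal X_2$. On $G$ we have $\ell(x)/2\le\ell\le2\ell(x)$, and $2\ell(x)\le c_0R$ if $A_3$ is large. Apply Lemma 2.3 with $i=2$, $Y=X\cap G$ and $q\asymp\ell(x)$. This gives $\tilde g$ with $\tilde g=f$ on $X\cap G$ and
$$\|\tilde g\|\lesssim\ell(x)^{\nu_2-\nu}\le h^{\nu_1-\nu},\qquad|\tilde g(x)-f(x)|\lesssim\ell(x)^{\nu_2}.$$
Decompose the error as
$$m-f=I_X(g-\tilde g)+(I_X\tilde g-\tilde g)+(\tilde g-f).$$
By (4.5), the last two terms are $O(H^{\nu_2})$ at $x$. The choice of $\gamma$ gives $\ell(x)^{\alpha+\nu}\lesssim h^\nu R^\alpha$. Lemma 4.3 therefore bounds the first term at $x$ by $O(h^\nu\|g-\tilde g\|)=O(h^{\nu_1})$. Altogether,
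$$\|m-f\|_{L^\infty(\mathcal X)}\lesssim h^{\nu_1}+H^{\nu_2}.$$

*Step 3: regret and uncertainty.* Applying Lemma 2.3(2) on each final cube gives $\max_{\mathcal X}f-f(x^*)\lesssim h^{\nu_1}+H^{s_2}$. Lemma 2.3(1) with $Y=X_i$ and $q\asymp h$ gives $\hat\sigma_i\lesssim h^{\nu_i-\nu}N_i^{-1/2}$. By (4.5),
$$\hat\sigma_1P\lesssim h^{\nu_1}\quad\text{on }\mathcal X_1,\qquad\hat\sigma_2P\lesssim h^{\nu_2-\nu}H^\alpha\quad\text{on }\mathcal X_2.$$
Inserting these bounds in (2.1) completes the proof. ∎

**Theorem 4.5.** *Suppose that Assumption 2.1 holds and $\nu>2$. Let $r_*$ be given by (4.1). There are $c,C>0$ such that the following hold for all small $\delta$.*

1. *Every design with $\mathcal E(X)\le\delta$ satisfies*
$$N_1\ge c\,\delta^{-1/\rho_1}\qquad\text{and}\qquad N_2\ge c\,\delta^{-1/(\rho_1r_*)}.$$
2. *Some graded design satisfies $\mathcal E(X)\le\delta$ with*
$$N_1\le C\delta^{-1/\rho_1}\qquad\text{and}\qquad N_2\le C\delta^{-1/(\rho_1r_*)}.$$

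*In particular, the allocation (1.1) can be achieved in the single-kernel model if and only if $\rho_2/\rho_1=r_*$.*

*Proof.* The first claim is Lemma 4.2. For the second, take $H=h^{1/r_*}$ in Lemma 4.4. The second entry of (4.1) gives $H\le h^{(d-1)/d}$. The first gives $H^{s_2}\le h^{\nu_1}$, and the third gives $h^{\nu_2-\nu}H^\alpha\le h^{\nu_1}$. Hence $\mathcal E(X)\lesssim h^{\nu_1}$, and it suffices to let $h$ be a small multiple of $\delta^{1/\nu_1}$. ∎

The lower bound on $N_2$ holds however large $N_1$ is. Sampling the rough subdomain more densely cannot substitute for points in the smooth one.

**Remark 4.6.** The condition $\nu>2$ enters only through Lemma 4.1. Theorem 4.5 holds for every $\nu>1$ if designs must also satisfy $\max_{\mathcal X}f-f(x^*)\le\delta$ for all $f\in\mathcal F$. Indeed, the regret of $\varphi_{z,\varepsilon}$ is at least $\min(1,q/\varepsilon)^2$, where $q=\operatorname{dist}(z,X)$. This replaces both Step 1 and (4.2) in the proof of Lemma 4.1. Lemma 4.4 already includes the regret bound.

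## 5. Illustration

Take $\nu=5/2$, as in the experiments of [5], and $\nu_2=5/2$. Then Assumption 2.1 allows every $\nu_1\in(0,2)$, and
$$\frac{\rho_2}{\rho_1}=\frac2{\nu_1},\qquad r_*=\min\Big\{\frac2{\nu_1},\ \frac d{d-1}\Big\}.$$
By Theorem 3.4, two-grid designs that follow (1.1) have $\mathcal E(X)\asymp\delta^{2-2/\nu_1}$. They miss the target order for every such $\nu_1$, and $\mathcal E(X)$ diverges when $\nu_1<1$.

The table lists the orders for $d=2$ and $\nu_1=1/2$, which is the regularity of the RKHS of the exponential kernel. They follow from Lemma 3.3 and Theorems 3.4 and 4.5.

| Design | $N_1$ | $N_2$ | $\mathcal E(X)$ |
|---|---|---|---|
| Two grids, allocation (1.1) | $\delta^{-4}$ | $\delta^{-1}$ | $\delta^{-2}$ |
| Two grids, exponent $r_*=2$ | $\delta^{-4}$ | $\delta^{-2}$ | $\delta^{-1}$ |
| One uniform grid | $\delta^{-4}$ | $\delta^{-4}$ | $\delta$ |
| Graded design, exponent $r_*=2$ | $\delta^{-4}$ | $\delta^{-2}$ | $\delta$ |

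The second and fourth rows have the same sample sizes and differ only in the placement of the points. For the same regularities in dimension $d=8$, the optimal exponent is $8/7$, whereas (1.1) gives $4$.

## 6. Conclusions

For two adjacent cubes, under Assumption 2.1 with $\nu>2$, we determined the optimal worst-case allocation for single-kernel IBO among designs fixed in advance. Piecewise quasi-uniform designs tolerate no polynomial imbalance without losing the optimal rate. Graded designs do, but the exponent is at most $d/(d-1)$, because the smooth side of the interface must be resolved as finely as the rough side.

The rough subdomain dominates the total budget in either case, so the results measure how far the smooth subdomain can be thinned. We have not determined the optimal allocation for adaptive designs or for partitions with many cells, nor the allocation produced by sequential maximization of EI.

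## References

[1] J. P. Borthagaray, D. Leykekhman and R. H. Nochetto, *Local energy estimates for the fractional Laplacian*, SIAM J. Numer. Anal., 59 (2021).

[2] J. P. Borthagaray and R. H. Nochetto, *Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains*, J. Funct. Anal., 284 (2023).

[3] A. D. Bull, *Convergence rates of efficient global optimization algorithms*, J. Mach. Learn. Res., 12 (2011).

[4] R. DeVore and A. Ron, *Approximation using scattered shifts of a multivariate function*, Trans. Amer. Math. Soc., 362 (2010).

[5] O. Dondjio and T. Karvonen, *Bayesian optimization for inhomogeneous functions via locally adaptive kernels*, arXiv:2611.30653, 2026.

[6] T. Dupont and R. Scott, *Polynomial approximation of functions in Sobolev spaces*, Math. Comp., 34 (1980).

[7] T. Ehring, M.-P. Vogel and B. Haasdonk, *Escaping the native space of Sobolev kernels by interpolation*, arXiv:2512.07262, 2025.

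[8] G. Grubb, *Fractional Laplacians on domains, a development of Hörmander's theory of μ-transmission pseudodifferential operators*, Adv. Math., 268 (2015).

[9] T. Hangelbroek, F. J. Narcowich and J. D. Ward, *Kernel approximation on manifolds I: Bounding the Lebesgue constant*, SIAM J. Math. Anal., 42 (2010).

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[11] M. J. Johnson, *The $L_2$-approximation order of surface spline interpolation*, Math. Comp., 70 (2001).

[12] D. R. Jones, M. Schonlau and W. J. Welch, *Efficient global optimization of expensive black-box functions*, J. Global Optim., 13 (1998).

[13] T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates and S. Särkkä, *Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions*, SIAM/ASA J. Uncertain. Quantif., 8 (2020).

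[14] M. Marsden, *Cubic spline interpolation of continuous functions*, J. Approx. Theory, 10 (1974).

[15] M. Murata, *Anti-locality of certain functions of the Laplace operator*, J. Math. Soc. Japan, 25 (1973).

[16] F. J. Narcowich, J. D. Ward and H. Wendland, *Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting*, Math. Comp., 74 (2005).

[17] F. J. Narcowich, J. D. Ward and H. Wendland, *Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions*, Constr. Approx., 24 (2006).

[18] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974).

[19] C. Rieger and B. Zwicknagl, *Improved exponential convergence rates by oversampling near the boundary*, Constr. Approx., 39 (2014).

[20] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal., 152 (1998).

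[21] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[22] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[23] M. L. Stein, *The screening effect in kriging*, Ann. Statist., 30 (2002).

[24] E. Vazquez and S. Petit, preprint on simple-regret rates for fixed-prior expected improvement, 2026, as cited in [5].

[25] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[26] T. Wenzel, *Sharp inverse statements for kernel interpolation*, arXiv:2306.14618, 2023.
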